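# The Price of Freezing: Optimal Compute Allocation in Sequential Low-Rank Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential low-rank learning fits a small adapter to the current residual, freezes it, and starts again. Vandchali, Liao and Kyrillidis bounded from above how errors pass between components, and left open how to divide a training budget among them. We settle this question for one-pass training in Gaussian matrix regression. For a well-conditioned $d\times d$ target of rank $r\ge3$ and label noise $\nu$, the least gradient cost of reaching error $\varepsilon$ in the low-rank regime is, up to polylogarithmic factors,

$$r^2d\cdot 2^{\beta},\qquad \beta=\sqrt{8\log_2(1/\varepsilon)+\big(\log_2^+(\nu^2/\varepsilon^2)\big)^2}.$$

It is attained by giving component $k$ a budget proportional to $1/(r+k)$. The lower bound holds for every rotation-equivariant optimizer, for adaptive schedules, and for adapters of any rank up to $r/3$. Without noise, equal allocation changes the constant $8$ to $12$. Revising the frozen components removes the super-polylogarithmic overhead.

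> **Paper Meta-Analysis Card**
>
> **Research genesis:** Upper bounds on error propagation cannot show that a cascade occurs, or that one schedule beats another.
>
> **Thought process:** Removing one singular value with noisy gradients creates two smaller ones. Each round of corrections is therefore twice as long as the previous one.
>
> **Methodology:** A change of measure shows that every optimizer leaks outside the range of the residual. A Kraft-type inequality for singular values turns leakage into a lower bound.
>
> **What remains open:** Reused data, nonlinear networks, and adapter ranks between $r/3$ and $r$.
>
> **Limitations:** The model is Gaussian, and the bounds match up to polylogarithmic factors.
>
> **Practical considerations:** Spend equally on each doubling of the rank, or recompress the merged update.
>
> **Theoretical implications:** Freezing has a cost that no choice of step sizes or schedule removes.

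## 1 Introduction

Deflation in PCA and restart-and-merge fine-tuning [2, 3] build a model from low-rank pieces that are never revisited. They need few trainable parameters and no advance knowledge of the rank. In exchange, every mistake becomes part of the next problem.

Vandchali, Liao and Kyrillidis [1] studied this effect in linear regression. Their bounds suggest that early components deserve more iterations, and their experiments favor a "More First" schedule over "Equal" and "Less First". They list the optimal allocation as an open problem.

**Our setting.** We learn a rank-$r$ matrix $\mathbf W^\star$ from fresh Gaussian measurements. Each component is trained through the stochastic gradients of its own factors. The numerical errors, which are parameters in [1], are now produced by the training itself and depend on the budget.

**Motivation.** Suppose that the residual has $s$ singular values of similar size and Frobenius norm $\Delta$. With $n$ samples, a singular pair can be removed up to an error of about $\Delta\sqrt{d/n}$ on each side. The two errors point in new directions and become two new singular values. After $s$ components, the rank has doubled and the error has been multiplied by $\sqrt{sd/n}$. We prove that no optimizer does substantially better than this heuristic, even if it uses shrinkage, overshooting or a non-greedy order.

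**Contributions.**

- *Error law.* We determine the best error achievable under any nonincreasing schedule (Theorem 1).
- *Optimal allocation.* We determine the optimal cost with and without label noise, and show that the harmonic schedule attains it (Theorem 2).
- *Comparison of schedules.* We find the cost of every nonincreasing power-law schedule (Corollary 1).
- *Role of freezing.* We show that recompression removes the overhead (Corollary 2).

For noiseless labels and $E=\log_2(1/\varepsilon)$, the costs are as follows.

| Budget of component $k$ | Cost divided by $r^2d$, up to polylogarithms |
|---|---|
| Equal | $2^{\sqrt{12E}}$ |
| Proportional to $(r+k)^{-\alpha}$, $\alpha\ge0$ | $2^{\sqrt{(8+4\lvert\alpha-1\rvert)E}}$ |
| Best adaptive schedule and optimizer | $2^{\sqrt{8E}}$ |
| Equal, with recompression | at most $E$ |

## 2 Background

We write $\lg=\log_2$, $x_+=\max\{x,0\}$ and $\lg^+x=(\lg x)_+$. The singular values of $\mathbf R$ are $\sigma_1\ge\sigma_2\ge\cdots$, and $\mathbf P^\perp_{\mathbf R}$ projects onto the orthogonal complement of its column space. The letters $c,C$ denote positive absolute constants that may change from line to line. The constant $c_0$ is fixed and sufficiently small.

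**Problem setup.** A sample is a pair $(\mathbf X,y)$, where $\mathbf X\in\mathbb R^{d\times d}$ has i.i.d. standard Gaussian entries and

$$y=\langle\mathbf X,\mathbf W^\star\rangle+\nu\cdot\mathcal N(0,1).$$

The excess risk of $\mathbf W$ is $\|\mathbf R\|_F^2$, where $\mathbf R=\mathbf W^\star-\mathbf W$ is the residual. Throughout,

$$\operatorname{rank}\mathbf W^\star=r\ge3,\qquad \|\mathbf W^\star\|_F\le1,\qquad \sigma_r(\mathbf W^\star)\ge\frac1{2\sqrt r}.$$

The lower bounds hold for each such target. The upper bounds do not use the last condition.

**Learning subspaces sequentially.** Let $\mathbf W$ be the frozen sum. A *query* at $\mathbf A,\mathbf B\in\mathbb R^{d\times q}$ draws a fresh sample and returns

$$\mathsf e=y-\langle\mathbf X,\mathbf W+\mathbf B\mathbf A^\top\rangle,\qquad \mathbf X\mathbf A,\qquad \mathbf X^\top\mathbf B .$$

These determine the sample loss and its gradients in both factors. A query has *cost* $q$. The law of its answer depends on $\mathbf W^\star$ and $\mathbf W$ only through $\mathbf R$.

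> **Algorithm 1: Sequential learning with adapter rank $q$.**
> Start from $\mathbf W=\mathbf 0$. Until the learner stops, call a subroutine that makes queries and returns $(\mathbf A,\mathbf B)$, and set $\mathbf W\leftarrow\mathbf W+\mathbf B\mathbf A^\top$. Each call adds $q$ components.

**Definition 1 (Learner).** A call may be any randomized adaptive procedure. It may pass a log to later calls, and the logs determine which call comes next and when to stop. Each call must be *equivariant*: given the earlier logs, replacing $\mathbf R$ by $\mathbf Q_1\mathbf R\mathbf Q_2^\top$, with $\mathbf Q_1,\mathbf Q_2$ orthogonal, changes the joint law of $(\mathbf B,\mathbf A,\text{log},\text{number of queries})$ into that of $(\mathbf Q_1\mathbf B,\mathbf Q_2\mathbf A,\text{log},\text{number of queries})$.

Logs can thus carry losses and norms, but not earlier directions. This reflects the interface of [1], whose subroutine receives the deflated problem and not the earlier components. The definition covers SGD from Gaussian initialization with any step sizes, momentum, weight decay, averaging and early stopping. It also covers Adam, or any other subroutine, run in freshly drawn random orthonormal bases. Memory and computation within a call are unrestricted.

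Our upper bounds use $q=1$ and a stochastic power method. For a unit vector $\mathbf x$, averaging $\mathsf e\mathbf X\mathbf x$ over $m$ queries at $(\mathbf x,\mathbf 0)$ gives a *noisy product* $\mathbf R\mathbf x$. Queries at $(\mathbf 0,\mathbf x)$ give $\mathbf R^\top\mathbf x$ in the same way.

> **Algorithm 2: $\texttt{rank-1}(n)$, with an even parameter $L$ and $m=\lfloor n/(2L^2)\rfloor$.**
> A step replaces $\mathbf x$ by its normalized noisy product, using $\mathbf R$ and $\mathbf R^\top$ alternately.
> 1. Run $L$ chains of $L$ steps from independent uniform unit vectors.
> 2. Keep the chain whose last product had the largest norm. Run $L+1$ more steps, and call the result $\mathbf b$.
> 3. Let $\mathbf a$ be the noisy product $\mathbf R^\top\mathbf b$. Return $(\mathbf a,\mathbf b)$.

The lower bounds measure numerical error as follows.

**Definition 2 (Leakage).** For $\omega>0$, a vector $\mathbf b$ is *$\omega$-leaky for $\mathbf R$* if

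$$\omega^2\,\mathbf b^\top(\mathbf R\mathbf R^\top+\omega^2\mathbf I)^{-1}\mathbf b\le3\|\mathbf P_{\mathbf R}^\perp\mathbf b\|^2 .$$

An update $\mathbf Z$ is $\omega$-leaky if all vectors in its column space are $\omega$-leaky for $\mathbf R$, and all vectors in its row space are $\omega$-leaky for $\mathbf R^\top$. The *defect* of a subspace is the smallest codimension within it of a subspace of leaky vectors.

A leaky estimate of a singular vector with singular value $\sigma\ge\omega$ misses the column space by an angle of at least order $\omega/\sigma$.

**Related works.** The closest works are [1] and its predecessor for PCA [4]. Both bound the total error from above in terms of subroutine errors and spectral gaps. AdaPaD [5] avoids frozen errors by continuing to train earlier components. Deflation by projection admits gap-free guarantees [6, 7]. None of these works determines an optimal schedule.

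*Greedy methods.* With refitting, greedy rank-1 updates converge geometrically under restricted strong convexity and smoothness [8, 9]. Without refitting, the worst-case rate of matching pursuit over general dictionaries is known [10]. That lower bound concerns one algorithm on a constructed dictionary, whereas ours concerns a class of algorithms on Gaussian data.

*Techniques.* The damage caused by subtracting inexact estimates is a known obstacle, and it led Hardt and Wootters to "soft" deflation for matrix completion [11]. Algorithm 2 is a version of the noisy power method [12]. Our change of measure is in the spirit of query lower bounds for PCA [13]. We also borrow Krein's spectral shift function, Wedderburn's rank reduction [14], and the log-Sobolev approach to Bayesian Cramér–Rao bounds [15].

## 3 Error propagation during training

Let $q=1$ and $\nu=0$. Component $k\le K$ may use $n_k$ queries, where $n_1\ge\dots\ge n_K$ and $K\ge r$. Define

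$$\mathcal P=\prod_{\substack{k\in\{r,2r,4r,\dots\}\\k\le K}}\min\Big\{1,\sqrt{\frac{kd}{n_k}}\Big\},\qquad h=2+\lg\frac Kr+\lg^+\frac{n_1}{rd}.$$

**Theorem 1.**

(a) *If $r+K\le c_0d$, then every learner that respects the schedule ends with $\|\mathbf R\|_F\ge h^{-Ch}\,\mathcal P$, with probability at least $1-e^{-cd}$.*

(b) *Algorithms 1 and 2, stopped at a suitable deterministic index, reach $\|\mathbf R\|_F\le(h\log d)^{Ch}\,\mathcal P$ with probability at least $1-1/d$.*

The proof is in Appendix A. For the schedules of interest, $\lg(1/\mathcal P)$ has order $h^2$. The two bounds then agree to leading order in the exponent once $h\gg\log\log d$.

**Remark 1.** The product has one factor for each doubling of the rank. Components $r$ to $2r$ matter as much as components $1000r$ to $2000r$, although there are far fewer of them. This is why budgets should decay like $1/k$. No spectral gap appears.

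## 4 Generalization under a total budget

We now fix only the total cost, and allow label noise, adaptive schedules and larger adapters. For $\varepsilon$ below a small absolute constant, put

$$E=\lg(1/\varepsilon),\qquad \chi=\lg^+(\nu^2/\varepsilon^2),\qquad \beta=\sqrt{8E+\chi^2}.$$

**Theorem 2.**

(a) *Consider a learner with $q\le r/3$ that has cost at most $N$ and adds at most $K$ components, where $r+K\le c_0d$ and $K\le N/(rd)$. If it ends with $\|\mathbf R\|_F\le\varepsilon$ with probability at least $1/2$, then*

$$N\ge\beta^{-C}\,r^2d\,2^\beta .$$

(b) *For $L\asymp\log d+\beta$ and $M\asymp L^5r^2d\,2^\beta$, Algorithms 1 and 2 with*

$$n_k=\lceil M/(r+k)\rceil$$

*reach $\|\mathbf R\|_F\le\varepsilon$ with probability at least $1-1/d$. They use cost at most $CL^6r^2d\,2^\beta$ and fewer than $8r2^{(\beta-\chi)/2}$ components.*

The proof is in Appendix C. The learner in (b) belongs to the class in (a) whenever $9r2^{\sqrt{2E}}\le c_0d$. The condition $K\le N/(rd)$ asks that the budget per component be at least $rd$ on average, which is the order of the number of parameters in the target.

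**Generalization under noiseless labels.** Here the optimal cost is $r^2d\,2^{\sqrt{8E}}$, which grows faster than every power of $\log(1/\varepsilon)$. Both too little and too much front-loading are costly.

**Corollary 1.** *Fix $\alpha\ge0$, $q=1$ and $\nu=0$. Consider the schedules $n_k=\lceil rd\,2^u(r/(r+k))^\alpha\rceil$ for $k\le K=r2^\kappa$, where $\kappa\ge0$ and $u\ge\alpha\kappa$. Up to factors polynomial in $E$ and $\log d$, a total budget*

$$r^2d\cdot2^{\sqrt{(8+4|\alpha-1|)E}}$$

*suffices to reach error $\varepsilon$. It is also necessary if $r+K\le c_0d$.*

The case $\alpha=0$ is "Equal". Every schedule is dominated by the constant schedule $\max_kn_k$. Hence a "Less First" schedule whose largest budget is a constant multiple of its average does no better than "Equal".

**Generalization under noisy labels.** When $\chi\gg E$, we have $2^\beta\asymp\nu^2/\varepsilon^2$, which is the usual statistical dependence. Theorem 2 interpolates between this regime and the cascade. The overhead comes from freezing.

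**Corollary 2.** *If the learner may replace $\mathbf W$ by its best rank-$r$ approximation between calls, then Algorithm 2 reaches error $\varepsilon$ at cost $CL^5r^2d\,(E+\nu^2/\varepsilon^2)$, with probability at least $1-1/d$.*

**Remark 2.** For whitened inputs, the gradient subroutine of [1] sees the residual only through the products $\mathbf R\mathbf a$ and $\mathbf R^\top\mathbf b$. Our results also hold for that regression model if each evaluation uses $\mathbf R+\rho\mathbf X$ in place of $\mathbf R$, where $\mathbf X$ is a fresh Gaussian matrix and $\rho^2=\|\mathbf R\|_F^2+\nu^2$. See Appendix C.4.

## 5 Limitations

The analysis uses fresh Gaussian data and linear predictions. It does not cover repeated passes, subroutines that inspect earlier factors, or adapter ranks above $r/3$. The lower bounds restrict the number of components, and the prescribed optimal schedule uses $r$. The hidden polylogarithmic factors may dominate at moderate accuracy. We report no experiments.

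## 6 Conclusion

In this model, errors cascade by branching: removing one singular value leaves two smaller ones. The best response is to spend equally on each doubling of the rank, and the remaining overhead is unavoidable while components stay frozen. Three questions remain:

- *Data reuse:* What is the corresponding law for a fixed training set?
- *Adapter rank:* At which ratio $q/r$ does the cascade end?
- *Nonlinear models:* Does the harmonic schedule remain optimal?

## References

[1] M. A. Vandchali, F. Liao, A. Kyrillidis. One rank at a time: Cascading error dynamics in sequential learning. arXiv:2505.22602, 2025.

[2] V. Lialin, N. Shivagunde, S. Muckatira, A. Rumshisky. ReLoRA: High-rank training through low-rank updates. ICLR, 2024.

[3] W. Xia, C. Qin, E. Hazan. Chain of LoRA: Efficient fine-tuning of language models via residual learning. arXiv:2401.04151, 2024.

[4] F. Liao, J. L. Kim, C. Barnum, A. Kyrillidis. On the error-propagation of inexact Hotelling's deflation for principal component analysis. ICML, 2024.

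[5] B. Su, F. Liao, A. Kyrillidis. AdaPaD: Adaptive parallel deflation for PEFT with self-correcting rank discovery. arXiv:2605.10741, 2026.

[6] Z. Allen-Zhu, Y. Li. LazySVD: Even faster SVD decomposition yet without agonizing pain. NeurIPS, 2016.

[7] A. Jambulapati, S. Kumar, J. Li, S. Pandey, A. Pensia, K. Tian. Black-box $k$-to-1-PCA reductions: Theory and applications. COLT, 2024.

[8] S. Shalev-Shwartz, A. Gonen, O. Shamir. Large-scale convex minimization with a low-rank constraint. ICML, 2011.

[9] K. Axiotis, M. Sviridenko. Local search algorithms for rank-constrained convex optimization. ICLR, 2021.

[10] J. Klusowski, J. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.

[11] M. Hardt, M. Wootters. Fast matrix completion without the condition number. COLT, 2014.

[12] M. Hardt, E. Price. The noisy power method: A meta algorithm with applications. NeurIPS, 2014.

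[13] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[14] M. Chu, R. Funderlic, G. Golub. A rank-one reduction formula and its applications to matrix factorizations. SIAM Review, 1995.

[15] E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. ISIT, 2019.

[16] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[17] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A: Proof of Theorem 1

The proof uses three lemmas, which are proved in Appendix B. Facts (F1)–(F5) are collected in Appendix D.

**Lemma 1 (Every call leaks).** *Suppose that $q$ and $\operatorname{rank}\mathbf R$ are at most $c_0d$. Let $\varrho^2=\sum_{i>2q}\sigma_i(\mathbf R)^2$, $\bar n\ge qd$, and $0<\omega\le c_1\varrho\sqrt{d/\bar n}$, where $c_1$ is a small absolute constant. Let a call return $(\mathbf A,\mathbf B)$ after a possibly random number $n$ of queries. With probability at least $1-e^{-cd}$, the defect of $\operatorname{col}\mathbf B$ for $\mathbf R$, and that of $\operatorname{col}\mathbf A$ for $\mathbf R^\top$, are each either zero or less than $qn/\bar n$.*

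Next we define a potential. Let $\lambda:[0,\infty)\to[72,\infty)$ be continuous and nonincreasing, with $2^{g/4}\lambda(g)$ nondecreasing. Set

$$z(g)=\frac1{2\sqrt r}\,2^{-\int_0^g\lambda},\qquad \psi(z(g))=2^{-g},\quad\psi(0)=0,$$

$$\Phi_g(\mathbf R)=\sum_i\psi\big(\min\{\sigma_i(\mathbf R),z(g)\}\big).$$

A singular value of size $z(g)$ has the same weight as two of size $z(g+1)$, as in Kraft's inequality for binary trees.

**Lemma 2 (Kraft inequality).** *If $\mathbf Z$ is $20z(g+1)$-leaky for $\mathbf R$, then $\Phi_g(\mathbf R-\mathbf Z)\ge\Phi_g(\mathbf R)$. For arbitrary $\mathbf Z$, the decrease is at most $2^{-g}\operatorname{rank}\mathbf Z$.*

**Lemma 3 (One generation).** *There is an absolute constant $C_2$ with the following property. Let $L\ge C\log d$, $\operatorname{rank}\mathbf R\le s$, $\|\mathbf R\|_F\le\Delta$, and $C_2L^5sd\le n\le4^L$. After $\lceil(1+2/L)s\rceil$ calls of Algorithm 2, each with budget at least $n$, the residual satisfies*

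$$\|\mathbf R'\|_F^2\le C_2L^5\,\frac{sd}{n}\,\max\{\Delta^2,\nu^2\},$$

*except with probability $CsL^22^{-L}$.*

### A.1 A general lower bound

**Proposition 1.** *Let $3q\le r$ and $r+K\le c_0d$, and suppose that the learner adds at most $K$ components. Let $2^{\bar g}\ge32(r+K)/r$ and $0\le G\le\bar g$. Let $\mu\ge0$ be nonincreasing on $[0,\infty)$ and zero beyond $G$, and put $\bar n(g)=96\,rd\,2^{g+2\mu(g)}$. Assume one of the following.*

- *(H1) The total cost is at most $r^2d\,4^{g+\mu(g)}$ for every $g\le G$.*
- *(H2) $q=1$, and for every $g<G$, a call made after $k\ge r2^g/4-r$ components uses at most $\bar n(g)$ queries.*

*Then there is a deterministic $\eta>0$ with*

$$\lg(1/\eta)\le\int_0^G\mu+7\mu(0)+C\bar g\log\bar g$$

*such that, with probability at least $1-e^{-cd}$, one of the following holds:*

1. *The final residual has $\|\mathbf R\|_F\ge\eta$.*
2. *Some residual along the run has at least $r2^G/5$ singular values of size at least $\eta/\sqrt r$.*

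*If $G=\bar g$, the second alternative is impossible.*

*Proof.* Put $\gamma=1/(16\bar g)$, extend $\mu$ by $\mu(0)$ to negative arguments, and take

$$\lambda(g)=\lambda_1+\frac{\ln2}4\int_0^\infty\mu(g-1-u)\,2^{-u/4}\,du,\qquad \lambda_1=\max\Big\{72,\ \lg\frac{20\sqrt{96/\gamma}}{c_1}\Big\}.$$

This function has the required monotonicity properties, and $\lambda(g)\ge\lambda_1+\mu(g-1)$. Therefore

$$z(g+1)\le2^{-\lambda_1-\mu(g)}z(g),\qquad \int_0^{\bar g}\lambda\le\lambda_1\bar g+\int_0^G\mu+7\mu(0).\tag{1}$$

Set $\eta=\sqrt{\gamma r}\,z(\bar g)$, which satisfies the stated bound.

Let $\mathbf R_t$ be the residual after $t$ calls, and let $g_{-1}=0$. Define the *level* $g_t$ as the smallest $g\in[g_{t-1},G]$ for which $\mathbf R_t$ has at least $2q+\gamma r2^g$ singular values of size at least $z(g)$. If there is no such $g$, set $g_t=G$. We follow the run until it ends or reaches level $G$.

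Initially $\Phi_0(\mathbf R_0)=r$. The potential can decrease in two ways.

*Changes of level.* We have

$$\Phi_{g_{t-1}}(\mathbf R_t)-\Phi_{g_t}(\mathbf R_t)=\ln2\int_{g_{t-1}}^{g_t}\#\{i:\sigma_i(\mathbf R_t)\ge z(g)\}\,2^{-g}\,dg .$$

The count is below $2q+\gamma r2^g$ in the interior of this interval. The intervals do not overlap, so these losses total at most $2q+\gamma r\bar g\le2r/3+r/16$.

*Calls.* At level $g<G$ we have $\varrho^2\ge\gamma r2^gz(g)^2$. By (1), Lemma 1 applies conditionally on the past, with $\bar n=\bar n(g)$ and $\omega=20z(g+1)$. By a union bound, we may assume its conclusion for all calls.

Project the update on the left and on the right onto leaky subspaces of smallest codimension. The projected update is leaky, and the remainder has rank at most the sum of the two defects. Subtract the projected update first. By Lemma 2, a call with $n$ queries loses at most $2^{1-g}qn/\bar n(g)$. Under (H1), these losses total at most $r/48$.

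Thus, under (H1),

$$\Phi_{g_t}(\mathbf R_t)\ge r-\frac{2r}3-\frac r{16}-\frac r{48}=\frac r4 .\tag{2}$$

Under (H2), the same bound follows by induction. Indeed, (2) implies $r+k\ge\operatorname{rank}\mathbf R_t\ge r2^{g_t}/4$. The next call therefore has $n\le\bar n(g_t)$, both defects are zero, and the call loses nothing.

If the run ends below level $G$, then $\|\mathbf R\|_F\ge\sqrt{\gamma r}\,z(G)\ge\eta$. Otherwise, apply (2) at level $G$. Singular values below $z(\bar g)$ contribute at most $(r+K)2^{-\bar g}\le r/32$, and each of the others contributes at most $2^{-G}$. Hence at least $7r2^G/32$ singular values have size at least $z(\bar g)\ge\eta/\sqrt r$. For $G=\bar g$, this count exceeds $r+K$. ∎

### A.2 Proof of part (a)

Take $G=\bar g=h+4$, and put $\mu(g)=h/2$ for $g<3$. For $3\le g\le G$, let $k(g)=r2^{\lfloor g\rfloor-3}$ and

$$\mu(g)=\tfrac12\lg^+\frac{n_{k(g)}}{k(g)\,d},$$

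with $\mu(g)=0$ if $k(g)>K$. This function is nonincreasing.

For $g<3$ we have $\bar n(g)\ge n_1$. For $g\ge3$, the condition $k\ge r2^g/4-r$ implies $k\ge k(g)$, so $n_{k+1}\le n_{k(g)}\le\bar n(g)$. Thus (H2) holds. Since $\int\mu\le3h/2+\lg(1/\mathcal P)$, Proposition 1 gives the claim. ∎

### A.3 Proof of part (b)

Take $L\asymp\log d+h$ with a large constant. Define $s_0=r$ and $s_{g+1}=s_g+\lceil(1+2/L)s_g\rceil$. *Generation $g$* consists of the components $k$ with $s_g<r+k\le s_{g+1}$. It starts from a residual of rank at most $s_g$.

Since $s_{g+1}+1\le(2+2/L)(s_g+1)$ and $r\ge3$,

$$s_g\le4r2^g\qquad(g\le L).\tag{3}$$

Put $k=r2^{g+3}$, and run generation $g$ as long as $k\le K$ and $C_2L^5kd/n_k\le1$. By (3) and Lemma 3, it multiplies the bound on the squared error by at most $C_2L^5kd/n_k$.

The product $\mathcal P$ has at most $h$ factors. We omit at most its first three, each of which is at least $2^{-h/2}$. The final squared error is therefore at most $(8C_2L^5)^h\mathcal P^2$. The total failure probability is at most $1/d$ by the choice of $L$. ∎

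## Appendix B: Missing proofs from Appendix A

### B.1 Proof of Lemma 1

We first show that nearby residuals are hard to distinguish.

**Lemma 4.** *Let $\mathbf R'=\mathbf Q\mathbf R$ with $\mathbf Q$ orthogonal, $\|\mathbf R'-\mathbf R\|_2\le z$, and $qz^2\le c\varrho^2$. For a call with at most $n$ queries and any event $\mathcal E$ of its transcript,*

$$\mathbb P_{\mathbf R'}(\mathcal E)^2\le\exp(Cnqz^2/\varrho^2)\,\mathbb P_{\mathbf R}(\mathcal E).$$

*Proof.* Fix a query, and let $T=\{\mathbf M_1\mathbf A^\top+\mathbf B\mathbf M_2^\top:\mathbf M_1,\mathbf M_2\in\mathbb R^{d\times q}\}$. Let $P_T$ be the orthogonal projection onto $T$, and let $\Pi=I-P_T$. Then $\Pi\mathbf M=\mathbf P_{\mathbf B}^\perp\mathbf M\mathbf P_{\mathbf A}^\perp$.

Observing $\mathbf X\mathbf A$ and $\mathbf X^\top\mathbf B$ is equivalent to observing $P_T\mathbf X$. Given this matrix,

$$\mathsf e\sim\mathcal N\big(\langle P_T\mathbf X,\mathbf R-\mathbf B\mathbf A^\top\rangle,\ v^2\big),\qquad v^2=\nu^2+\|\Pi\mathbf R\|_F^2.\tag{4}$$

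Every element of $T$ has rank at most $2q$. Hence $u:=\|\Pi\mathbf R\|_F\ge\varrho$ and $\|P_T(\mathbf R'-\mathbf R)\|_F\le\theta:=\sqrt{2q}\,z$.

To compare the variances, write $\mathbf R=\mathbf R_1+\mathbf R_2$, where $\mathbf R_1$ is a rank-$2q$ truncated SVD. Put $\mathbf R_i'=\mathbf Q\mathbf R_i$. Then $\|\mathbf R_i'-\mathbf R_i\|_2\le z$ and $\|\mathbf R_2'\|_F=\|\mathbf R_2\|_F=\varrho$, so

$$\|\Pi(\mathbf R_1+\mathbf R_2')\|_F^2-u^2=2\langle\Pi\mathbf R_1,\mathbf R_2'-\mathbf R_2\rangle+\|P_T\mathbf R_2\|_F^2-\|P_T\mathbf R_2'\|_F^2 .$$

The matrix $\Pi\mathbf R_1$ has rank at most $2q$ and Frobenius norm at most $2u$. The right side is therefore at most $4u\theta+2u\theta$ in absolute value. Since also $\|\mathbf R_1'-\mathbf R_1\|_F\le\theta$, we obtain $|v'-v|\le7\theta$.

The difference of the means in (4) is a centered Gaussian with variance at most $\theta^2$. By (F4), the likelihood ratio of one answer has conditional second moment at most $\exp(C\theta^2/\varrho^2)$. Multiply over the queries and apply Cauchy–Schwarz. ∎

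*Proof of Lemma 1.* Let $\mathbf R=\mathbf U\boldsymbol\Sigma\mathbf V^\top$ be a compact SVD of rank $p$. Let $\mathbf F$ be a uniformly random orthonormal $p$-frame orthogonal to $\mathbf U$. Put

$$\mathbf D_c=\boldsymbol\Sigma(\boldsymbol\Sigma^2+\omega^2\mathbf I)^{-1/2},\qquad \mathbf D_s=\omega(\boldsymbol\Sigma^2+\omega^2\mathbf I)^{-1/2},$$

$$\mathbf U_F=\mathbf U\mathbf D_c+\mathbf F\mathbf D_s,\qquad \mathbf R_F=\mathbf U_F\boldsymbol\Sigma\mathbf V^\top .$$

Then $\mathbf R_F$ is a left rotation of $\mathbf R$, and $\|\mathbf R_F-\mathbf R\|_2\le\sqrt2\,\omega$.

Write $\mathbf b=\mathbf U\mathbf x+\mathbf b_\perp$ with $\mathbf b_\perp\perp\mathbf U$. Set $\mathbf f=\mathbf F^\top\mathbf b_\perp$ and $\mathbf k=\mathbf D_s\mathbf x-\mathbf D_c\mathbf f$. Direct calculation gives

$$\|\mathbf P^\perp_{\mathbf R_F}\mathbf b\|^2=\|\mathbf k\|^2+\|\mathbf b_\perp\|^2-\|\mathbf f\|^2,\qquad \mathbf D_s\mathbf U_F^\top\mathbf b=\mathbf D_c\mathbf k+\mathbf f .$$

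The left side of Definition 2, for $\mathbf R_F$, equals $\|\mathbf P^\perp_{\mathbf R_F}\mathbf b\|^2+\|\mathbf D_s\mathbf U_F^\top\mathbf b\|^2$. So $\mathbf b$ is leaky for $\mathbf R_F$ whenever $\|\mathbf f\|^2\le\|\mathbf b_\perp\|^2/2$.

Fix $\mathbf B$, and let $\bar{\mathbf B}$ be an orthonormal basis of $\mathbf P^\perp_{\mathbf R}\operatorname{col}\mathbf B$. If $\operatorname{col}\mathbf B$ has defect at least $j\ge1$ for $\mathbf R_F$, then $\sigma_j(\mathbf F^\top\bar{\mathbf B})>1/\sqrt2$. The function

$$\mathbf F\mapsto\Big(\sum_{i\le j}\sigma_i(\mathbf F^\top\bar{\mathbf B})^2\Big)^{1/2}$$

is 1-Lipschitz. By (F2), its mean is at most $\sqrt j/2$ when $c_0$ is small. Thus the defect is at least $j$ with probability at most $e^{-cjd}$.

Let $\pi_j$ be the probability that the call uses at most $j\bar n/q$ queries and returns a $\mathbf B$ of defect at least $j$ for the true residual. By equivariance, $\pi_j$ is the same for $\mathbf R$ and for every $\mathbf R_F$. Apply Lemma 4 to the call truncated at $j\bar n/q$ queries, and average over $\mathbf F$. The transcript under $\mathbf R$ is independent of $\mathbf F$, so

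$$\pi_j^2\le\exp(Cc_1^2jd-cjd).$$

Choose $c_1$ small, sum over $j\le q$, and repeat the argument for $\mathbf R^\top$. ∎

### B.2 Proof of Lemma 2

For a rank-1 update $\mathbf R'=\mathbf R-\mathbf b\mathbf a^\top$, define the spectral shift

$$\xi(y)=\#\{i:\sigma_i(\mathbf R')>y\}-\#\{i:\sigma_i(\mathbf R)>y\}\in\{-1,0,1\}.$$

Then

$$\Phi_g(\mathbf R')-\Phi_g(\mathbf R)=\int_0^{z(g)}\psi'\xi .\tag{5}$$

This is at least $-2^{-g}$, which proves the second assertion of Lemma 2. For the first assertion, put

$$w(z)=\int_0^z|\xi|,\qquad J(z)=\int_0^z(1-\xi(y))\frac{dy}y .$$

**Lemma 5.** *If $\mathbf b\mathbf a^\top\ne\mathbf 0$ is $\omega$-leaky, then $J$ is finite, and for every $z\ge\omega$,*

$$w(z)\le24\,z\,(z/\omega)^2e^{-J(z)}.$$

*Proof.* Rescale so that $z=1$. The vectors $\mathbf b_\perp=\mathbf P^\perp_{\mathbf R}\mathbf b$ and $\mathbf a_\perp=\mathbf P^\perp_{\mathbf R^\top}\mathbf a$ are nonzero. The update therefore raises the rank by one, so $\xi=1$ near zero. A Schur complement shows that it multiplies the product of the nonzero singular values by $\varpi=\|\mathbf a_\perp\|\|\mathbf b_\perp\|$.

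Let $D=\det(\mathbf I+\mathbf R'^\top\mathbf R')/\det(\mathbf I+\mathbf R^\top\mathbf R)$. In terms of $\xi$,

$$\ln\varpi=-J(1)+\int_1^\infty\frac{\xi(y)}y\,dy,\qquad \ln\sqrt D=\int_0^\infty\frac{y\,\xi(y)}{1+y^2}\,dy .$$

Subtracting and using $|\xi|\le1$ gives

$$\varpi/\sqrt D\le2e^{-J(1)}.\tag{6}$$

Put $p_b=\mathbf b^\top(\mathbf I+\mathbf R\mathbf R^\top)^{-1}\mathbf b$ and $p_a=\mathbf a^\top(\mathbf I+\mathbf R^\top\mathbf R)^{-1}\mathbf a$. Since $\omega\le1$, leakage gives $\sqrt{p_ap_b}\le3\varpi/\omega^2$.

The columns of $\binom{\mathbf I}{\mathbf R}(\mathbf I+\mathbf R^\top\mathbf R)^{-1/2}$ form an orthonormal basis of the graph of $\mathbf R$. Rotate this basis so that $(\mathbf I+\mathbf R^\top\mathbf R)^{-1/2}\mathbf a$ is a positive multiple of the last coordinate vector. Replacing $\binom{\mathbf I}{\mathbf R}$ by $\binom{\mathbf I}{\mathbf R'}$ then changes only the last column, by $-\sqrt{p_a}\binom{\mathbf 0}{\mathbf b}$.

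The new column has distance $\sqrt D$ from the span of the other columns, by the Gram determinant. It has distance $\sqrt{p_ap_b}$ from the old graph. After orthonormalization and a choice of sign, it makes an angle $\varphi\le\pi/2$ with the old column, where $\sin\varphi=\sqrt{p_ap_b/D}$.

The two graphs thus have orthonormal bases that differ by a rank-1 matrix of norm at most $\sqrt2\sin\varphi$. The lower blocks of these bases have singular values $f(\sigma_i(\mathbf R))$ and $f(\sigma_i(\mathbf R'))$, where $f(y)=y/\sqrt{1+y^2}$. By (F1),

$$2^{-3/2}w(1)\le\int_0^\infty f'|\xi|=\sum_i|f(\sigma_i(\mathbf R'))-f(\sigma_i(\mathbf R))|\le\sqrt{2p_ap_b/D}.$$

Hence $w(1)\le12\,\omega^{-2}\varpi/\sqrt D$, and (6) finishes the proof. ∎

*Proof of Lemma 2 for rank 1.* At $y=z(g)$ we have $y\psi'(y)=\psi(y)/\lambda(g)$. The assumptions on $\lambda$ imply that $y\psi'(y)$ is nondecreasing, that $\psi$ is concave, and that $y\psi'(y)\le\psi(y)/72$.

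Let $\xi_\pm$ be the positive and negative parts of $\xi$. The functions $1-\xi\in[0,2]$ and $1-\xi_+\in[0,1]$ both have integral at most $J(z)$ against $dy/y$ on $(0,z]$. Since $y\psi'(y)$ is nondecreasing, their integrals against $\psi'$ are largest when the mass lies next to $z$. Therefore

$$\int_0^z\psi'\xi\ge2\psi(ze^{-J(z)/2})-\psi(z),\qquad \int_0^z\psi'\xi_+\ge\psi(ze^{-J(z)}).\tag{7}$$

Write $Z=z(g)$, $\delta=z(g+1)/Z$ and $\omega=20\delta Z$. Then $\psi(\delta Z)=\psi(Z)/2$. Because $2^{g/4}\lambda(g)$ is nondecreasing, $\int_{g+1}^{g+3}\lambda\ge\int_g^{g+1}\lambda$, and so $\psi(\delta^2Z)\ge\psi(Z)/8$.

Define $t$ by $e^{-J(Z)}=t\delta^2$. If $t\ge1$, the first bound in (7) shows that (5) is nonnegative.

Suppose that $t<1$, and put $\Gamma=\int_0^Z\psi'\xi_+$. We bound the negative part of (5) on two ranges.

*The range $[\omega,Z]$.* By (7) and concavity, $\Gamma\ge t\psi(Z)/8$. The function $y^2e^{-J(y)}$ is nondecreasing, so Lemma 5 gives $w(y)\le0.06\,ty$ on $[\omega,Z]$. Since $\psi'$ is nonincreasing, integration by parts yields

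$$\int_\omega^Z\psi'\xi_-\le0.06\,t\,\psi(Z)\le\Gamma/2 .$$

*The range $(0,\omega]$.* Put $y_0=\omega e^{-J(\omega)}$. By (7), $\Gamma\ge\psi(y_0)$, and by Lemma 5, $w(\omega)\le24y_0$. The definition of $y_0$ gives $J(y_0)=\int_{y_0}^\omega\xi\,dy/y\le24$. Use $\xi_-\le(1-\xi)/2$ below $y_0$ and concavity above it:

$$\int_0^\omega\psi'\xi_-\le12y_0\psi'(y_0)+24y_0\psi'(y_0)\le\psi(y_0)/2\le\Gamma/2 .$$

Hence (5) is nonnegative in this case too.

*Proof of Lemma 2 for higher rank.* We split off one leaky rank-1 update so that the remainder is leaky for the new residual. Induction on the rank then proves the lemma.

Rescale so that $\omega=1$, and write

$$\|\mathbf b\|_{\mathbf R}^2=\mathbf b^\top(\mathbf I+\mathbf R\mathbf R^\top)^{-1}\mathbf b=\min_{\mathbf c}\big(\|\mathbf c\|^2+\|\mathbf b-\mathbf R\mathbf c\|^2\big).$$

Factor $\mathbf Z=\mathbf B\mathbf S^{-1}\mathbf A^\top$, where $\mathbf B$ is orthonormal for $\|\cdot\|_{\mathbf R}$ and $\mathbf A$ is orthonormal for $\|\cdot\|_{\mathbf R^\top}$. Put $\mathbf M=\mathbf A^\top\mathbf R^\top(\mathbf I+\mathbf R\mathbf R^\top)^{-1}\mathbf B$. Let $\mathbf x$ and $\mathbf y$ be a pair of unit right and left singular vectors of $\mathbf S-\mathbf M$.

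We may assume that $\kappa=\mathbf y^\top\mathbf S\mathbf x\ne0$. Indeed, adding a small positive multiple of $\mathbf y\mathbf x^\top$ to $\mathbf S$ preserves the singular pair and the row and column spaces of $\mathbf Z$, and $\Phi_g$ is continuous.

Let $\mathbf Z_1=\mathbf B\mathbf x\mathbf y^\top\mathbf A^\top/\kappa$, which is leaky, and let $\mathbf R_1=\mathbf R-\mathbf Z_1$. The remainder $\mathbf Z-\mathbf Z_1$ has rank one less than $\mathbf Z$. Its column space is $\{\mathbf B\mathbf w:\mathbf y^\top\mathbf S\mathbf w=0\}$.

Write such a $\mathbf w$ as $\mathbf w'+t\mathbf x$ with $\mathbf w'\perp\mathbf x$. Then $\mathbf y^\top\mathbf M\mathbf w'=\mathbf y^\top\mathbf S\mathbf w'=-t\kappa$. For the minimizer $\mathbf c=\mathbf R^\top(\mathbf I+\mathbf R\mathbf R^\top)^{-1}\mathbf B\mathbf w'$, this gives

$$\mathbf B\mathbf w-\mathbf R_1\mathbf c=\mathbf B\mathbf w'-\mathbf R\mathbf c .$$

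Consequently,

$$\|\mathbf B\mathbf w\|_{\mathbf R_1}^2\le\|\mathbf B\mathbf w'\|_{\mathbf R}^2=\min_{t'}\|\mathbf B(\mathbf w-t'\mathbf x)\|_{\mathbf R}^2\le3\min_{t'}\|\mathbf P_{\mathbf R}^\perp\mathbf B(\mathbf w-t'\mathbf x)\|^2=3\|\mathbf P_{\mathbf R_1}^\perp\mathbf B\mathbf w\|^2 .$$

The last equality uses $\operatorname{col}\mathbf R_1=\operatorname{col}\mathbf R+\operatorname{span}(\mathbf B\mathbf x)$. The transposed argument handles the row space. ∎

### B.3 Proof of Lemma 3

Put $\rho^2=3\max\{\Delta^2,\nu^2\}$, $m=\lfloor n/(2L^2)\rfloor$, $\zeta=C\rho\sqrt{dL/m}$ and $\tau=20L\zeta$. Let $s'=\lceil(1+2/L)s\rceil$.

Suppose that the current residual has $\|\mathbf R\|_F^2+\nu^2\le\rho^2$. By (F3), except with probability $Ce^{-L}$, the error of a noisy product has norm at most $\zeta$, and its component along a top singular vector is at most $\zeta/\sqrt d$. Except with probability $2^{-L}$, some chain starts with overlap at least $1/(2\sqrt d)$ with the top right singular vector. We assume these events in every call.

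If $\mathbf n$ is the error of the last product, the new residual is

$$\mathbf R'=(\mathbf I-\mathbf b\mathbf b^\top)\mathbf R-\mathbf b\mathbf n^\top,\qquad\text{so}\qquad\|\mathbf R'\|_F^2\le\|\mathbf R\|_F^2+\zeta^2 .\tag{8}$$

For large $C_2$ we have $s'\zeta^2\le\rho^2/3$, so the assumed bound on the residual persists through the generation.

Consider

$$\Psi(\mathbf R)=\sum_i\min\{\sigma_i^2,\tau^2\}=\min_S\big(\tau^2\dim S+\|(\mathbf I-\mathbf P_S)\mathbf R\|_F^2\big),$$

where $S$ ranges over subspaces. We show that a call with $\sigma_1\ge4\tau$ decreases $\Psi$ by at least $(1-1/L)\tau^2$.

*The products become large.* Let $\ell_i$ be the norm of the $i$th product in a chain. Taking the inner product with the preceding unit vector gives $\ell_{i+1}\ge\ell_i-2\zeta$. If the well-initialized chain had $\ell_i\le0.6\sigma_1$ for all $i\le L$, its overlap would grow by a factor of at least $1.5$ at each step and would exceed one. So one of its products has norm above $0.6\sigma_1$. Since $\sigma_1\ge80L\zeta$, all products in the continuation of the selected chain have norm at least $\sigma_1/2$.

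*The output is close to the leading space.* Let $o_i$ be the distance of the current unit vector from the span of the singular vectors with $\sigma>\tau$. During the continuation,

$$o_{i+1}\le\frac{\tau o_i+\zeta}{\sigma_1/2}\le\frac{o_i}2+\frac{2\zeta}{\sigma_1}.$$

Since $m\le4^L$, the final distance is $o\le2^{-L}+4\zeta/\sigma_1\le5\zeta/\sigma_1$.

*The potential decreases.* Let $S$ be the span of the left singular vectors with $\sigma>\tau$, and let $\mathbf u$ be the normalized projection of $\mathbf b$ onto $S$. Test $\Psi(\mathbf R')$ with $S\cap\mathbf u^\perp$, which is orthogonal to $\mathbf b$. Using $\|\mathbf R^\top\mathbf b\|^2\ge(1-o^2)\|\mathbf R^\top\mathbf u\|^2$, we get

$$\Psi(\mathbf R')\le\Psi(\mathbf R)-\tau^2+\|\mathbf R^\top\mathbf u\|^2-\|\mathbf R^\top\mathbf b\|^2+\zeta^2\le\Psi(\mathbf R)-\tau^2+26\zeta^2 .$$

This is the claimed decrease.

Initially $\Psi\le s\tau^2$, and $s'(1-1/L)>s$. Hence $\sigma_1<4\tau$ at some point in the generation. At the first such time, $\|\mathbf R\|_F^2\le16\Psi\le16s\tau^2$. By (8), the final squared error is at most $16s\tau^2+s'\zeta^2\le17s\tau^2$, which is the stated bound. ∎

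## Appendix C: Proof of Theorem 2 and the corollaries

### C.1 Proof of part (a)

Label noise requires one more estimate. It applies to everything that a learner does after a given time.

**Lemma 6.** *Let $\nu>0$, $\operatorname{rank}\mathbf R\le c_0d$ and $\sigma_s(\mathbf R)\ge2\varepsilon/\sqrt s$. A learner started from residual $\mathbf R$ with cost at most $N$ reaches error $\varepsilon$ with probability at most*

$$C\Big(\frac{N\varepsilon^2}{s^2d\nu^2}+\frac1{sd}\Big).$$

*Proof.* Put $z=2\varepsilon/\sqrt s$. Let $\mathbf V_s$ contain the top $s$ right singular vectors of $\mathbf R$. Obtain $\mathbf R_\circ$ by replacing $\sigma_i$ with $\sqrt{\sigma_i^2-z^2}$ for $i\le s$. For a uniformly random orthonormal $s$-frame $\mathbf F$ orthogonal to $\operatorname{col}\mathbf R$, set

$$\mathbf R_F=\mathbf R_\circ+z\mathbf F\mathbf V_s^\top .$$

This is a left rotation of $\mathbf R$, so the success probability $\pi$ is the same for every $\mathbf F$.

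If $\widehat{\mathbf R}$ is the sum of the added components, success implies $\|\mathbf F-\mathbf P_{\mathbf R}^\perp\widehat{\mathbf R}\mathbf V_s/z\|_F\le\sqrt s/2$. Any two frames in a ball of this radius have inner product at least $s/2$. By (F2), such a ball has probability at most $e^{-csd}$. By (F5), $c\pi sd\le I+\ln2$, where $I$ is the mutual information between $\mathbf F$ and the transcript.

Let $p_F$ be the transcript density. Apply the log-Sobolev inequality (F2) to $\mathbf F\mapsto\sqrt{p_F}$ and integrate over transcripts:

$$I\le\frac Cd\,\mathbb E\|\nabla_F\ln p_F\|^2 .$$

The scores of successive answers are martingale differences. Each answer has the form (4), with residual $\mathbf R_F$ minus a matrix determined by the transcript. The gradient of its mean has norm at most $z\|P_T\mathbf X\|_F$. The gradient of its standard deviation has norm at most $z$, and that standard deviation is at least $\nu$.

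Since $\dim T\le2qd$, (F4) bounds the contribution of one query by $(2qd+2)z^2/\nu^2$. Hence $I\le CNz^2/\nu^2$. ∎

Now write $N=r^2d\,2^h$. We first assume $h\ge2$ and prove

$$\beta^2\le h^2+Ch\log h .\tag{9}$$

We have $K\le r2^h$. Take $\bar g=h+C_3$ for a large constant $C_3$, and take $\mu(g)=(h/2-g)_+$ on $[0,G]$. Then (H1) holds for every $G\le\bar g$.

If $\chi=0$, Proposition 1 with $G=\bar g$ gives $E\le h^2/8+Ch\log h$, which is (9).

Suppose that $\chi>0$. The bound of Lemma 6 then reads $C(r^22^{h-\chi}/s^2+1/(sd))$. At time zero, with $s=r$, it gives $\chi\le h+C$.

Apply Proposition 1 with $G=(h-\chi)_+/2+C_3$, and suppose that $\eta\ge2\varepsilon$. Under the first alternative, the learner fails. Under the second, condition on the first time at which that alternative occurs, and apply Lemma 6 with $s=\lceil r2^G/5\rceil\ge r$. For large $C_3$, the conditional success probability is at most $1/4$. The overall success probability is then at most $1/4+e^{-cd}<1/2$, a contradiction.

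Thus $\eta<2\varepsilon$, and

$$E\le\int_0^G(h/2-g)_+\,dg+Ch\log h\le\frac{(h^2-\chi^2)_+}8+Ch\log h .$$

Together with $\chi\le h+C$, this proves (9). It follows that $h\ge\beta-C\log\beta$.

Finally, if $h<2$, we could enlarge $N$ so that $h=2$. Then (9) would fail for small $\varepsilon$. ∎

### C.2 Proof of part (b)

Take $M=32C_2L^5r^2d\,2^\beta$, and run generations $0,\dots,G$, where $G=\lfloor(\beta-\chi)/2\rfloor$. By (3), every budget in generation $g$ is at least $M/(8r2^g)$. Lemma 3 gives error bounds with $\Delta_0=1$ and

$$\Delta_{g+1}^2=2^{2g-\beta}\max\{\Delta_g^2,\nu^2\}.$$

Every factor $2^{2g-\beta}$ is at most one, so

$$\Delta_{G+1}^2\le\max\Big\{2^{-\sum_{g=0}^G(\beta-2g)},\ 2^{2G-\beta}\nu^2\Big\}.$$

The second term is at most $2^{-\chi}\nu^2\le\varepsilon^2$. The first is also at most $\varepsilon^2$, because

$$\sum_{g=0}^G(\beta-2g)\ge\int_0^{(\beta-\chi)/2}(\beta-2g)\,dg=\frac{\beta^2-\chi^2}4=2E .$$

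There are $K<8r2^G$ components, of total cost at most $K+M\ln(8\cdot2^G)$. A union bound gives the stated probability. ∎

### C.3 Proofs of the corollaries

*Corollary 1.* Constants here may depend on $\alpha$. Put $t=u+(1-\alpha)_+\kappa$, so that $\kappa\le t$ and $h=O(1+t)$. The total budget lies between $cr^2d2^t$ and $C(1+t)r^2d2^t$. Also,

$$\lg(1/\mathcal P)=\frac12\int_0^\kappa\big(u-(1+\alpha)g\big)_+\,dg+O(1+t).$$

Fix $t$. If $\alpha\ge1$, the main term has maximum $t^2/(4+4\alpha)$, attained at $\kappa=t/(1+\alpha)$.

If $\alpha<1$, the main term equals $t\kappa/2-(3-\alpha)\kappa^2/4$ for $\kappa\le t/2$, and it decreases afterwards. Its maximum is $t^2/(12-4\alpha)$, attained at $\kappa=t/(3-\alpha)$.

Both maximizers satisfy $u\ge\alpha\kappa$. Theorem 1 now determines the required $t$ up to an additive $O(\log(E\log d))$. ∎

*Corollary 2.* Since $\mathbf W^\star$ has rank $r$, truncating $\mathbf W$ to rank $r$ at most doubles the error. It also leaves a residual of rank at most $2r$.

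By Lemma 3, a generation with $s=2r$ and $n=\lceil32C_2L^5rd\rceil$, followed by truncation, turns an error bound $\Delta$ into $\max\{\Delta,\nu\}/2$. After $\lceil E\rceil$ rounds, the error is at most $\max\{\varepsilon,\nu\}$. One more generation, with $n$ multiplied by $\lceil2^\chi\rceil$, reaches $\varepsilon$. ∎

### C.4 The model of Remark 2

In this model, a query reveals $P_T(\mathbf R+\rho\mathbf X)$. The oracle enters the proofs in three places.

- In Lemma 4, both residuals have the same $\rho\ge\varrho$. The answers differ by a Gaussian mean shift of norm at most $\theta$, so the same bound holds.
- In Lemma 6, the mean and the variance contribute at most $2qdz^2/\nu^2$ and $4qdz^2/\nu^2$ per query, respectively.
- In Lemma 3, the errors of the averaged products are Gaussian and satisfy the same bounds.

The remaining arguments are unchanged.

## Appendix D: Supporting theorems and lemmas

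**(F1) Weyl and Mirsky [16].** If $\mathbf M-\mathbf M'$ has rank one, then $\sigma_{i+1}(\mathbf M)\le\sigma_i(\mathbf M')$ and vice versa. For all matrices of the same size, $\sum_i|\sigma_i(\mathbf M)-\sigma_i(\mathbf M')|$ is at most the nuclear norm of $\mathbf M-\mathbf M'$.

**(F2) Random frames [17, Chapter 5].** Let $\mathbf F$ be a uniformly random orthonormal $p$-frame in $\mathbb R^n$, with $p\le n/2$. For smooth $f$,

$$\operatorname{Ent}(f^2)\le(C/n)\,\mathbb E\|\nabla f\|_F^2 .$$

Every function that is 1-Lipschitz for the Frobenius norm satisfies $\mathbb P(f\ge\mathbb Ef+t)\le e^{-cnt^2}$. Both statements follow from those for $SO(n)$ by taking the first $p$ columns. A net argument then gives $\mathbb E\|\mathbf F^\top\bar{\mathbf B}\|_2\le C\sqrt{(p+q)/n}$ for every fixed orthonormal $q$-frame $\bar{\mathbf B}$.

**(F3) Bernstein [18, Chapter 2].** Consider $m$ independent copies of a product of two centered jointly Gaussian variables with standard deviations at most $\rho$ and $1$. For $0\le t\le m$, their average deviates from its mean by more than $C\rho\sqrt{t/m}$ with probability at most $2e^{-t}$. For vector norms, we apply this on a $1/2$-net of the unit sphere with at most $5^d$ points.

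**(F4) Gaussian identities.** If $p=\mathcal N(a,v^2)$ and $p'=\mathcal N(a+\Delta,\kappa v^2)$ with $0<\kappa<2$, then

$$\int\frac{p'^2}p=\big(1-(1-\kappa)^2\big)^{-1/2}\exp\Big(\frac{\Delta^2}{(2-\kappa)v^2}\Big).$$

For a smooth family $\mathcal N(a,v^2)$, the expected squared norm of the score is $(\|\nabla a\|^2+2\|\nabla v\|^2)/v^2$.

**(F5) Fano.** Suppose that every fixed estimate succeeds with prior probability at most $\pi_0$. If an estimator succeeds with probability $\pi$, then $\pi\ln(1/\pi_0)\le I+\ln2$, where $I$ is the mutual information between the parameter and the observations.
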